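# Polynomial Exponential Families Without Accidental Independences

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of a graphical model certifies the conditional independences that come from graph separation. Gaussian and Ising models can have further ones, created by cancellation between paths. We ask whether this can happen in the polynomial exponential families whose structure Smedira et al. (2026) learn by score matching. For the base measure $\exp(-\sum_l x_l^d)$ with even $d\ge4$, we prove that it never happens in pairwise multi-linear models, or in $\phi^4$ models with couplings of arbitrary signs. It also never happens in multi-linear models of interaction order $w$ once $d>5(w-1)$, and a similar threshold covers arbitrary monomials. No parameter value is excluded, and the thresholds do not depend on the dimension. The proof rests on a rigidity theorem for all interactions of degree below $d$: the law of one coordinate determines the values of that coordinate at all *complex* zeros of the score.

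## 1 Introduction

A density $p\propto e^{-E}$ with a polynomial energy $E$ has a polynomial score $-\nabla E$, and score matching (Hyvärinen, 2005) estimates its coefficients without computing a partition function. Pabbaraju et al. (2023) bounded the asymptotic error of this estimator for the base measure $\exp(-\sum_l x_l^d)$. Smedira et al. (2026) gave finite sample bounds for recovering the *structure* of a model, the maximal sets of variables that share a monomial. Their motivation is that the structure describes the conditional independences of the model.

Does it describe all of them? Separation in the structure graph implies conditional independence. A distribution is called *faithful* when the converse also holds, and in familiar models the converse can fail. Consider the interaction
$$Q(x)=\theta\,(x_1x_2+x_2x_3+x_3x_4-x_4x_1)$$
with small $\theta\ne0$. With Gaussian or with $\pm1$ variables, the two paths from $1$ to $3$ cancel and $X_1,X_3$ are independent. High degree alone is no protection. Under the energy $x_1^d+x_2^d+(x_3-x_1-x_2)^d$ the graph is complete, yet $X_1,X_2$ are independent.

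We show that large polynomial families contain no unfaithful distribution at all. To our knowledge, earlier faithfulness theorems for undirected models exclude a null set of parameters, restrict the signs of the interactions, or restrict the graph. Ours need none of these restrictions.

The difficulty is that independence is an identity between transcendental integrals, given at one temperature and one parameter value, so there is no small parameter to expand in. We show that such an identity persists, in a weaker algebraic form, at generic temperature. We then let the temperature tend to zero. Hodge theory guarantees that every complex zero of the score is visible in this limit, which leaves a question about polynomials.

### 1.1 Further related work

**Generic faithfulness.** Unfaithful parameters form a null set in linear Gaussian and discrete Bayesian networks (Spirtes et al., 1993; Meek, 1995). Boeken et al. (2024) extend this to regular conditional exponential families that contain a faithful member. Such results do not certify any given parameter, and nearly unfaithful parameters can fill a large volume (Uhler et al., 2013).

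**Faithfulness without exceptions.** The closest results concern totally positive distributions with positive density (Fallat et al., 2017), and Gaussian or binary models on trees (Becker et al., 2000). There, cancellation is prevented by signs or by the absence of competing paths. Sadeghi (2017) characterizes faithfulness by independence axioms. The idea that non-Gaussianity restricts independence goes back to the Darmois–Skitovich theorem on linear forms in independent variables.

**Exponential integrals.** The relation between exponential integrals, twisted de Rham cohomology and complex critical points is classical (Pham, 1983). Assaad (2026) uses this cohomology to identify a polynomial from its correlated Gaussian moments. We borrow several standard ideas: the irreducibility argument for the transcendental part of a Calabi–Yau variation of Hodge structure, the theorem of the fixed part, and the arguments of Clifford and of Brauer–Nesbitt from representation theory.

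## 2 Problem Formulation and Main Results

### 2.1 Exponential Families

Fix an even $d\ge4$ and put $D=d-1$. A *model* is a density $p\propto e^{-E}$ on $\mathbb R^n$ with
$$E(x)=\sum_{l=1}^n x_l^d-Q(x),\qquad Q(x)=\sum_{k\in\mathcal K}\theta_kx^k,\qquad \deg Q<d,$$
where the $\theta_k$ are real. This is the family in Fact 1 of Smedira et al. (2026). We write $\partial k$ for the support of $k$, and
$$\operatorname{Crit}(E)=\{x\in\mathbb C^n:\nabla E(x)=0\}$$
for the finite set of complex zeros of the score.

A model has *type $(w,\kappa)$*, where $w\ge2$ and $\kappa\ge1$, if each monomial of $Q$ contains at most $w$ variables, each with exponent at most $\kappa$. Multi-linear models have $\kappa=1$. Following Besag (1974), we call a model an *auto-model* if
$$Q(x)=\sum_l q_l(x_l)+\sum_{l<m}\theta_{lm}\,\phi_l(x_l)\phi_m(x_m),\qquad \deg q_l<d,\quad 1\le\deg\phi_l<d/2 .$$
Pairwise multi-linear models and lattice $\phi^4$ models are auto-models.

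### 2.2 The Structure Graph and Faithfulness

The graph $G$ on $[n]$ joins $l\ne m$ when $\partial_l\partial_mQ\not\equiv0$, that is, when they lie in a common clique of the structure. The model is *faithful* if, for all disjoint $A,A',C\subseteq[n]$,
$$X_A\perp X_{A'}\mid X_C\iff C\text{ separates }A\text{ from }A'\text{ in }G .$$
The implication from right to left is the usual Markov property.

### 2.3 Main Results

**Theorem 1 (Faithfulness).** *For every $n$ and all values of the parameters:*

*(a) every auto-model is faithful;*

*(b) every model of type $(w,\kappa)$ with $d>5\kappa(w-1)$ is faithful.*

For example, if some variables are hidden, two observed variables are adjacent in the Markov graph of the marginal exactly when $G$ joins them by a path whose interior is hidden.

Theorem 1 is proved in Sections 5 and 6. It rests on two results that hold for all models.

**Theorem 2 (Rigidity of Marginals).** *Let $X,X'$ follow models with energies $E,E'$, possibly in different dimensions, and let $a,a'$ be real polynomials of degree less than $d$. If $a(X)$ and $a'(X')$ have the same law, then*
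$$a(\operatorname{Crit}E)=a'(\operatorname{Crit}E').$$

Let $\Delta_{ij}(x)$ be the minor of $\nabla^2E(x)$ obtained by deleting row $i$ and column $j$. For a Gaussian, $X_i$ and $X_j$ are independent exactly when this minor vanishes. One direction has a nonlinear counterpart.

**Theorem 3 (Hessian Criterion).** *If $i\ne j$ and $X_i,X_j$ are independent, then $\Delta_{ij}$ lies in the ideal of $\mathbb C[x]$ generated by $\{\partial_lE:l\ne i\}$.*

Because no parameter is excluded, strong interactions cannot come arbitrarily close to cancelling. The following is proved in Appendix D.

**Corollary 4 (Uniform Faithfulness).** *Fix $n,d$, a bound $B$, and a factor set $\mathcal K$ all of whose models satisfy (a) or (b). There are $c,\gamma>0$ with the following property. Suppose $\|\theta\|_\infty\le B$, and $i\ne j$ are joined by a path that avoids $C$. If each edge of the path lies in some $\partial k$ with $|\theta_k|\ge\epsilon>0$, then*
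$$I(X_i;X_j\mid X_C)\ge c\,\epsilon^\gamma .$$

The published results used in the proofs are stated in Appendix A.

## 3 Analysis of the Stein Relations

This section proves Theorem 2 from two lemmas, whose proofs are in Appendices B and C.

### 3.1 The Stein Module

Call $f\in\mathbb C[\lambda,x_1,\dots,x_m]$ *admissible* if it equals $\sum_lx_l^d$ plus terms of degree less than $d$ in $x$. The main example is the tilted energy $f=E-\lambda a$. Let $t$ be an inverse temperature, put $R=\mathbb C[\lambda,t,t^{-1}]$, and define
$$M_f=R[x]\Big/\sum_l(\partial_l-t\,\partial_lf)\,R[x].$$
These relations express integration by parts against $e^{-tf}$. Differentiation under the integral sign gives two commuting operators on $M_f$,
$$\nabla_\lambda=\partial_\lambda-t\,\partial_\lambda f,\qquad \nabla_t=\partial_t-f .$$

Filter by degree in $x$. The commuting operators $t^{-1}\partial_l-\partial_lf$ have leading terms $-d\,x_l^D$, which form a regular sequence. Hence their Koszul complex is exact below the top degree, and $M_f$ is free over $R$ on the *reduced monomials*, those with all exponents less than $D$. The same argument works over $\mathbb C[\lambda,t^{-1}]$, and after setting $t$ equal to a nonzero number. In disjoint sets of variables $x,x'$ we have $M_f\otimes_RM_{f'}=M_{f+f'}$.

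Let $N_f\subseteq M_f$ be the smallest $R$-submodule that contains the class $[1]$ and is stable under both operators. Put $K=\mathbb C(\lambda,t)$ and $\mathcal N_f=K\otimes_RN_f$. By a *$\lambda$-module* we mean a finite-dimensional differential module over $K$ for the single operator $\nabla_\lambda$.

**Lemma 5 (Irreducibility).** *For admissible $f$, no proper nonzero $K$-subspace of $\mathcal N_f$ is stable under both $\nabla_\lambda$ and $\nabla_t$.*

**Lemma 6 (Change of Temperature).** *Under the hypotheses of Theorem 2, let $f=E-\lambda a$ and $f'=E'-\lambda a'$. Then the $\lambda$-modules $\mathcal N_f$ and $\mathcal N_{f'}$ have a common composition factor.*

### 3.2 The Zero-Temperature Limit

*Proof of Theorem 2.* Let $V$ be a simple $\lambda$-submodule of $\mathcal N_f$, and put $V_r=V+\nabla_tV+\dots+\nabla_t^rV$. By the Leibniz rule each $V_r$ is a $\lambda$-submodule, and $\nabla_t^r:V\to V_r/V_{r-1}$ is a surjective map of $\lambda$-modules. By Lemma 5 the $V_r$ exhaust $\mathcal N_f$. So every composition factor of $\mathcal N_f$ is isomorphic to $V$. The same argument and Lemma 6 show that every composition factor of $\mathcal N_{f'}$ is also isomorphic to $V$.

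We now define an invariant at $t=\infty$. Let $\mathcal O\subset K$ be the localization of $\mathbb C(\lambda)[t^{-1}]$ at $(t^{-1})$. Suppose a $\lambda$-module $U$ has an $\mathcal O$-lattice $\Lambda$ stable under $t^{-1}\nabla_\lambda$. This operator acts $\mathbb C(\lambda)$-linearly on $\Lambda/t^{-1}\Lambda$. Let $\chi_U\in\mathbb C(\lambda)[\xi]$ be its characteristic polynomial.

This polynomial does not depend on the lattice. If $t^{-1}\Lambda\subseteq\Lambda'\subseteq\Lambda$ are stable lattices, both reductions are built from the two pieces $\Lambda/\Lambda'$ and $\Lambda'/t^{-1}\Lambda$. The general case follows by using the chain $\Lambda+t^r\Lambda'$, $r\in\mathbb Z$. Submodules and quotients inherit stable lattices, and $\chi$ is multiplicative in exact sequences. Thus $\chi_{\mathcal N_f}$ and $\chi_{\mathcal N_{f'}}$ are both positive powers of $\chi_V$.

In $K\otimes M_f$, let $\Lambda$ be spanned by the reduced monomials. Then
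$$\Lambda/t^{-1}\Lambda=\mathbb C(\lambda)[x]/(\partial_1f,\dots,\partial_nf),$$
and $t^{-1}\nabla_\lambda=t^{-1}\partial_\lambda+a$ acts on this algebra as multiplication by $a$. Its characteristic polynomial $\chi_f$ lies in $\mathbb C[\lambda][\xi]$, and the roots of $\chi_f$ at $\lambda=0$ form the set $a(\operatorname{Crit}E)$.

The polynomial $\chi_{\mathcal N_f}$ divides $\chi_f$. The reduction of $\Lambda\cap\mathcal N_f$ is a subspace of the algebra that contains $1$, so Cayley–Hamilton gives $\chi_{\mathcal N_f}(a)=0$ in the algebra. Hence $\chi_{\mathcal N_f}$ and $\chi_f$ have the same monic irreducible factors.

It follows that $\chi_f$ and $\chi_{f'}$ have the same monic irreducible factors. These lie in $\mathbb C[\lambda][\xi]$ by Gauss's lemma, and setting $\lambda=0$ proves the theorem. ∎

## 4 From Independence to the Hessian

For $l\ne i$, write
$$g_l=\partial_lE/d=x_l^D-P_l,\qquad P_l=\partial_lQ/d .$$
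We treat $x_i$ as a parameter and use the residue $\operatorname{Res}$ of Fact 1 in the remaining variables.

*Proof of Theorem 3.* For real $y$, the energy $E_y=E-yx_i$ defines a model. By independence, the law of $X_j$ under $E_y$ does not depend on $y$. Theorem 2 gives a finite set $\Sigma$, the same for all real $y$, that contains every value of $x_j$ on $\operatorname{Crit}E_y$.

The characteristic polynomial of $x_j$ on $\mathbb C[x]/(\nabla E_y)$ depends polynomially on $y$. It takes finitely many values for real $y$, so it is constant. Therefore $x_j\in\Sigma$ on the whole curve
$$\{x:g_l(x)=0\text{ for all }l\ne i\}=\bigcup_{y\in\mathbb C}\operatorname{Crit}E_y .$$

This curve may have multiple components, so we perturb it. Take $\varepsilon\to0$ through regular values of $(g_l)_{l\ne i}$ at $x_i=0$. The system $g_l=\varepsilon_l$ then has only simple solutions, except at finitely many $x_i$. Along each local branch of solutions, Cramer's rule gives $dx_j/dx_i=\pm\Delta_{ij}/\Delta_{ii}$. For any polynomial $u$, the residue of the perturbed system therefore satisfies
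$$\operatorname{Res}_\varepsilon(u\Delta_{ij})=\pm d^{\,n-1}\sum_{\text{branches}}u\,\frac{dx_j}{dx_i}.$$
The branches are uniformly bounded over $|x_i|\le1$. By Cauchy–Schwarz, with $c_u$ independent of $\varepsilon$,
$$\int_{|x_i|<1}\big|\operatorname{Res}_\varepsilon(u\Delta_{ij})\big|^2\le c_u\int_{|x_i|<1}\sum_{\text{branches}}\Big|\frac{dx_j}{dx_i}\Big|^2 .$$

The last integral is the area covered by the values of $x_j$, counted with multiplicity. By Bézout's theorem the multiplicity is at most $D^{n-1}$ almost everywhere. By compactness, the values lie in neighborhoods that shrink to $\Sigma$ as $\varepsilon\to0$. So the integral tends to zero.

The residue is a polynomial in $(x_i,\varepsilon)$, so $\operatorname{Res}(u\Delta_{ij})=0$ for every $u$. By Fact 1, $\Delta_{ij}$ lies in the ideal. ∎

This reduces Theorem 1 to algebra. Suppose $X_A\perp X_{A'}\mid X_C$, while some $i\in A$ and $j\in A'$ are connected in $G\setminus C$. For almost every value of $X_C$, the conditional law is a model with graph $G\setminus C$ in which $X_i\perp X_j$. Both classes in Theorem 1 are closed under conditioning. It is therefore enough to prove the following in each class.

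$(\ast)$ *If $i\ne j$ are connected in $G$, then $\Delta_{ij}\notin(g_l:l\ne i)$.*

## 5 Faithfulness of Auto-Models

*Proof of Theorem 1(a).* Put $k_l=\deg\phi_l$. Up to nonzero constants, the top-degree form of the diagonal entry $\partial_l^2E$ is $x_l^{d-2}$. For an edge $lm$, that of $\partial_l\partial_mE$ is $x_l^{k_l-1}x_m^{k_m-1}$.

Each nonzero term in the expansion of $\Delta_{ij}$ consists of a path from $j$ to $i$ in $G$ and a permutation of the remaining vertices. Its top-degree form is a single monomial, whose exponent at $l$ is

- $k_l-1$ if $l\in\{i,j\}$;
- $d-2$ if $l$ is a fixed point of the permutation;
- $2k_l-2<d-2$ otherwise.

The total degree is largest exactly when the permutation is the identity and the path minimizes $\sum(d-2k_l)$ over its interior. These weights are positive, so a minimizing path has no chord and is determined by its vertex set. That set can be read from the monomial, so the terms of largest degree cannot cancel.

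The top-degree form of $\Delta_{ij}$ is thus a nonzero combination of reduced monomials. By Fact 1, $\Delta_{ij}\notin(\partial_1E,\dots,\partial_nE)$, which proves $(\ast)$. ∎

## 6 Faithfulness of Higher-Order Models

This section proves Theorem 1(b). The top-degree form of $\Delta_{ij}$ need no longer be reduced, so we look for a residue to which only one term contributes.

### 6.1 Expansion of the Residue

Let $e_l$ denote the standard basis vectors. A *move at $l$*, for $l\ne i$, is a vector $De_l-\mu$ such that $x^\mu$ appears in $P_l$. Expand
$$\log g_l=D\log x_l-\sum_{b\ge1}\frac{(P_l/x_l^D)^b}{b}.$$
The row vector $(x_m\partial_m\log g_l)_{m\in[n]}$ is then $De_l$ plus a series of scalar multiples of $\gamma\,x^{-\gamma}$, where $\gamma$ runs over sums of moves at $l$. In the term $b=1$, each move has a nonzero scalar. Write
$$\det\big(x_m\partial_m\log g_l\big)_{l\ne i,\ m\ne j}=\sum_\alpha T(\alpha)\,x^{-\alpha}.$$
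The left side equals $d^{1-n}\Delta_{ij}\prod_{m\ne j}x_m\big/\prod_{l\ne i}g_l$. If $(\ast)$ fails, then $\operatorname{Res}(u\Delta_{ij})=0$ for every monomial $u$. Comparing powers of $x_i$ gives
$$T(\alpha)=0\quad\text{whenever }\alpha_j\ge1\text{ and }\alpha_l\ge0\text{ for all }l\ne i. \tag{1}$$

### 6.2 Choice of the Exponent

Take a shortest path $i=v_0,\dots,v_r=j$. For each $s$, choose a monomial $x^{k^{(s)}}$ of $Q$ whose support contains $v_{s-1}$ and $v_s$. Let $L=\bigcup_s\partial k^{(s)}$.

Apart from $v_{s-1},v_s$, the set $\partial k^{(s)}$ has at most $w-2$ vertices, each at distance $s-1$ or $s$ from $i$. A closed neighborhood meets at most three consecutive distance levels. It therefore contains at most $3+4(w-2)=4w-5$ vertices of $L$. Put $\tau=\kappa(4w-5)$. The hypothesis on $d$ reads
$$D-\tau\ge\kappa w. \tag{2}$$
For any choice of one move $De_l-\mu^{(l)}$ at each $l\in L\setminus\{i\}$, the neighborhood bound gives
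$$\sum_l\mu^{(l)}_m\le\tau\quad\text{for every }m. \tag{3}$$

Let $Q_L$ be $Q$ with the variables outside $L$ set to zero. Its graph $G_L$ on $L$ is connected. Order monomials lexicographically, giving priority to variables closer to $i$ in $G_L$. For $l\in L\setminus\{i\}$, let $x^{\bar\mu^{(l)}}$ be the leading monomial of $\partial_lQ_L$. Some monomial of $\partial_lQ_L$ contains a variable strictly closer to $i$ than $l$ is, so the leading monomial does too. Define
$$\alpha=\sum_{l\in L\setminus\{i\}}\big(De_l-\bar\mu^{(l)}\big). \tag{4}$$
By (2) and (3), $1\le\alpha_m\le D$ on $L\setminus\{i\}$, and $\alpha_m=0$ outside $L$. So (1) applies to $\alpha$.

### 6.3 Absence of Cancellation

We claim that (4) is the only way to write $\alpha$ as a sum of moves. Take any such representation, with $\beta_m$ moves at $m$. For $m\ne i$,
$$D\beta_m=\alpha_m+\sum_{\text{moves}}\mu_m. \tag{5}$$
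Hence $\beta_m\ge1$ on $L\setminus\{i\}$. Mark one move at each of these vertices. Let $\beta'_m$ count the unmarked moves at $m$, and let $\sigma_m$ be the sum of $\mu_m$ over all unmarked moves.

By (3) and (5), $D\beta'_m\le\tau+\sigma_m$. Thus $(D-\tau)\beta'_m\le\sigma_m$, which also holds trivially when $\beta'_m=0$. Every move has $|\mu|\le\kappa w-1$. Summing over $m\ne i$ and using (2),
$$\kappa w\sum_m\beta'_m\le(\kappa w-1)\sum_m\beta'_m .$$
So there are no unmarked moves.

By (5), every exponent $\mu^{(l)}$ that is used is now supported in $L$, so it occurs in $\partial_lQ_L$. Moreover $\sum_l\mu^{(l)}=\sum_l\bar\mu^{(l)}$. Lexicographic maximality forces $\mu^{(l)}=\bar\mu^{(l)}$ for every $l$, which proves the claim.

Set $\bar\mu^{(l)}=0$ for $l\notin L$. By the claim, $T(\alpha)$ is a nonzero multiple of the determinant of the matrix with rows $De_l-\bar\mu^{(l)}$, $l\ne i$, and column $j$ deleted. If that determinant vanished, there would be a nonzero $z\in\mathbb R^n$ with
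$$z_j=0,\qquad z_l=\langle\bar\mu^{(l)},z\rangle/D\quad(l\ne i).$$
For fixed $z_i$, the right side is a contraction in the maximum norm with nonnegative coefficients. Thus $z_i\ne0$, and after scaling to $z_i=1$ we have $z\ge0$. Induction on the distance from $i$ in $G_L$ gives $z_l>0$ throughout $L$, contradicting $z_j=0$.

Hence $T(\alpha)\ne0$. This contradicts (1), so $(\ast)$ holds. ∎

## 7 Conclusion

In the families of Theorem 1, the structure recovered by score matching determines every conditional independence and every conditional dependence, whatever the parameters. We have not settled all energies with $\deg Q<d$. Models with $d\le5\kappa(w-1)$ that are not auto-models remain open. Theorems 2 and 3 cover them, so the algebraic statement $(\ast)$ would suffice there too. The constants in Corollary 4 are not explicit and may depend on $n$. Bounding them would be a step toward finite sample guarantees for structure learning with hidden variables.

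## Appendix A Results from Algebraic Geometry

**Fact 1** (see Cattani et al., 1996). *Let $g_l=x_l^D-P_l$ for $l\in[m]$, where $\deg_xP_l<D$ and the coefficients are polynomials in some parameters.*

1. *The quotient by $(g_1,\dots,g_m)$ is free over the parameter ring on the reduced monomials. The top-degree form in $x$ of any element of the ideal lies in $(x_1^D,\dots,x_m^D)$. There are $D^m$ common zeros counted with multiplicity, and they are locally bounded in the parameters.*
2. *Let $\operatorname{Res}(u)$ be the coefficient of $(x_1\cdots x_m)^{-1}$ in $u\prod_l\sum_{b\ge0}P_l^b\,x_l^{-D(b+1)}$. It is polynomial in the parameters. When the zeros are simple, it equals the sum of $u/\det(\partial g/\partial x)$ over them. A polynomial $v$ lies in the ideal if and only if $\operatorname{Res}(uv)=0$ for all $u$.*

**Fact 2** (Dimca and Saito, 1993). *Let $g$ be a nonconstant polynomial on a complex affine space, and let $\Omega^\bullet$ denote polynomial differential forms. For general $c$,*
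$$H^{k+1}(\Omega^\bullet,\ \mathrm d-\mathrm dg\wedge)\cong\widetilde H^k(g^{-1}(c),\mathbb C).$$

**Fact 3** (Griffiths, 1969; Steenbrink, 1977; Batyrev and Cox, 1994). *Let $\mathbb P$ be a weighted projective space of dimension $m\ge2$. Let $\Phi$ be a weighted homogeneous polynomial whose only critical point is the origin. Suppose the weights sum to $\nu\deg\Phi$ for a positive integer $\nu$.*

*Then $H^m(\mathbb P\setminus\{\Phi=0\})$ is, up to a Tate twist, the primitive middle cohomology of $\{\Phi=0\}$. The smallest nonzero step of its Hodge filtration is the line spanned by $\Omega/\Phi^\nu$, where $\Omega$ is the contraction of the volume form with the Euler field. In an algebraic family, these groups form a polarizable variation of pure Hodge structure.*

**Fact 4** (Deligne, 1987, Proposition 1.13). *Over a smooth connected quasi-projective base, a polarizable complex variation of Hodge structure is a direct sum of complex variations whose local systems are irreducible.*

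In particular, a Hodge subbundle of rank one lies in one of these summands.

## Appendix B Proof of Lemma 5

We add variables to $f$ so that the Laplace transform in $t$ sends a generator to the holomorphic form of Fact 3. Let $n$ be the number of variables of $f$.

**Step 1: choosing the extra variables.** Extend scalars in $\mathcal N_f$ to $\overline{\mathbb C(\lambda)}(t)$, and regard the result as a differential module for $\nabla_t$ alone. It has finitely many composition factors. Consider the rank-one modules
$$\nabla_tv=(c+\sigma/t)\,v,\qquad c\in\overline{\mathbb C(\lambda)},\quad\sigma\in\mathbb Q. \tag{6}$$
Logarithmic derivatives of rational functions have integer residues, so the isomorphism class of (6) determines $\sigma$ modulo $\mathbb Z$. Only finitely many classes of $\sigma$ therefore occur among the composition factors.

For an integer $b\ge1$, choose $e\ge3$ such that $\nu=(1+e+nb)/(db)$ is an integer, and put $\sigma=e/(db)$. The classes $\sigma\equiv-n/d-1/(db)$ are distinct for distinct $b$. Fix $b$ so that no module (6) with this $\sigma$ is a composition factor.

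**Step 2: the Laplace transform.** Put $F=f+\sum_{l=1}^eu_l^{db}$ and $h=s+F$, where $s$ is a new variable. Let
$$\mathcal G=\mathbb C[\lambda,t,x,u]\Big/\sum_\partial(\partial-t\,\partial F)\,\mathbb C[\lambda,t,x,u],$$
with $\partial$ running over the partial derivatives in $x$ and $u$. This is a module over the Weyl algebra $\mathcal A$ generated by $\lambda$, $t$, $\nabla_\lambda$ and $\widetilde\nabla_t=\partial_t-F$.

For $q\in\mathbb C[\lambda,x,u]$ and $k\ge1$, send $q\,t^{k-1}$ to $(k-1)!\,q\,h^{-k}$. This is a linear bijection
$$\mathbb C[\lambda,t,x,u]\longrightarrow\mathbb C[\lambda,s,x,u,h^{-1}]\big/\mathbb C[\lambda,s,x,u].$$
Direct differentiation shows that it transforms operators as follows:
$$\partial-t\,\partial F\mapsto\partial,\qquad\nabla_\lambda\mapsto\partial_\lambda,\qquad t\mapsto-\partial_s,\qquad\widetilde\nabla_t\mapsto s .$$
Polynomial forms of top degree are exact. So $\mathcal G$ is the top relative algebraic de Rham cohomology of the family $U_{\lambda,s}=\{h\ne0\}\subset\mathbb C^{n+e}$, with its Gauss–Manin connection. By the comparison theorem (Deligne, 1970), over a dense Zariski open set of $(\lambda,s)$ it is the flat bundle of the local system $H^{n+e}(U_{\lambda,s},\mathbb C)$. The element $\eta=[t^{\nu-1}]$ corresponds to $(\nu-1)!\,\mathrm dx\,\mathrm du/h^\nu$.

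**Step 3: Hodge theory.** Give the $x_l$ weight $b$, and give $u_1,\dots,u_e$ and a new variable $u_0$ weight $1$. Homogenize $h$ to a polynomial $\Phi$ of degree $db$. At $u_0=0$ it equals $\sum x_l^d+\sum u_l^{db}$. Hence its only critical point is the origin whenever $-s$ is not a critical value of $F(\lambda,\cdot)$. The weights sum to $\nu db$.

By Facts 3 and 4, $\Omega/\Phi^\nu$ is a section of the bundle of an irreducible local subsystem. Restriction to the chart $u_0=1$ is generically a map of local systems, and it sends this form to $\pm\mathrm dx\,\mathrm du/h^\nu$. So $\eta$ is a section of a flat subbundle that is irreducible or zero. Irreducibility survives passage to a smaller Zariski open set, since the map of fundamental groups is surjective. Therefore
$$\mathbb C(\lambda,s)\otimes_{\mathbb C[\lambda,s]}\mathcal A\eta\quad\text{is a simple connection or zero.} \tag{7}$$

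**Step 4: returning to $t$.** After inverting $t$, the module $\mathcal G$ is the tensor product of $M_f$ with one free factor for each $u_l$. In that factor, integration by parts gives $[u_l^{db}]=[1]/(db\,t)$. We obtain an $\mathcal A$-linear map $\psi:\mathcal A\eta\to\mathcal N_f$, where $\widetilde\nabla_t$ acts on the target as $\nabla_t-\sigma/t$. Its image spans $\mathcal N_f$ over $K$.

Suppose $0\ne V\subsetneq\mathcal N_f$ is stable under both operators, and let $Y=\psi^{-1}(V)$. Clearing denominators shows that $\psi(Y)\ne0$. Also $\mathcal A\eta/Y$ is a nonzero submodule of $\mathcal N_f/V$. By (7), one of $Y$ and $\mathcal A\eta/Y$ is torsion over $\mathbb C[\lambda,s]$.

Thus $V$ or $\mathcal N_f/V$ contains a nonzero vector killed by a nonzero polynomial in $\lambda$ and $\nabla_t-\sigma/t$. Factoring this polynomial over $\overline{\mathbb C(\lambda)}$ produces a nonzero solution of (6). This contradicts Step 1. ∎

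## Appendix C Proof of Lemma 6

A bar denotes the image modulo $t-1$. We first show that vectors killed by $\nabla_\lambda$ at $t=1$ extend to all temperatures.

**Lemma 7.** *Let $g$ be admissible and let $W=\ker(\nabla_\lambda|M_g)$. Then $W$ is free of finite rank over $\mathbb C[t,t^{-1}]$, and every element of $\ker(\nabla_\lambda|\overline M_g)$ lifts to $W$.*

*Proof.* Let $g$ have $m$ variables $x$, and let $W_c$ be the kernel after setting $t=c\ne0$. The Koszul complex in $x$ is exact below degree $m$, so
$$W_c\cong H^m(\Omega^\bullet_{\mathbb C^{1+m}},\ \mathrm d-c\,\mathrm dg\wedge).$$
The polynomials $cg$ all have the same fibers. By Fact 2, $\dim W_c$ is a finite number $r$ independent of $c$.

Let $W^{(k)}\subseteq W$ consist of the vectors whose coordinates have degree at most $k$ in $\lambda$. It is the kernel of a finite matrix over the principal ideal domain $\mathbb C[t,t^{-1}]$, so it is free and saturated. Its specialization at any $c\ne0$ injects into $W_c$. For all but finitely many $c$, it fills the part of $W_c$ of degree at most $k$.

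Taking $c$ outside a countable set shows that $W^{(k)}$ has rank $r$ for all large $k$. Hence $W=W^{(k)}$ for large $k$. The injection $W/(t-1)W\to W_1$ is then a bijection, because both sides have dimension $r$. ∎

*Proof of Lemma 6.* Put $M=M_f\oplus M_{f'}$, $N=N_f\oplus N_{f'}$ and $\mathcal N=K\otimes N$. Call a subspace *split* if it is the sum of its intersections with the two summands. This is equivalent to invariance under rescaling the first summand. So an $r$-dimensional subspace is split exactly when its Plücker vector has only one nonzero component in
$$\textstyle\bigwedge^rM=\bigoplus_k\bigwedge^kM_f\otimes\bigwedge^{r-k}M_{f'} .$$

**Step 1: a non-split subspace at $t=1$.** On $\overline M$ define
$$\mathcal I(u,u')(\lambda)=\mathbb E\big[u(\lambda,X)e^{\lambda a(X)}\big]-\mathbb E\big[u'(\lambda,X')e^{\lambda a'(X')}\big].$$
Integration by parts shows that this is well defined. It is $\mathbb C[\lambda]$-linear and turns $\nabla_\lambda$ into $d/d\lambda$. So $V=\overline N\cap\ker\mathcal I$ is a free $\mathbb C[\lambda]$-module stable under $\nabla_\lambda$.

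By hypothesis $V$ contains $([1],[1])$. It contains no nonzero multiple of $([1],0)$, since $\mathbb Ee^{\lambda a(X)}>0$ for real $\lambda$. Its span over $\mathbb C(\lambda)$ is therefore not split.

Let $v_1,\dots,v_r\in N$ lift a basis of $V$, and put $\bar\pi=\bar v_1\wedge\dots\wedge\bar v_r$. Then $\bar\pi$ has at least two nonzero components. Stability gives $\nabla_\lambda\bar\pi=(\partial_\lambda\rho)\,\bar\pi$ for some $\rho\in\mathbb C[\lambda]$.

**Step 2: transport in $t$.** Equip $\bigwedge^rM$ with the commuting operators
$$\nabla^\rho_\lambda=\nabla_\lambda-t\,\partial_\lambda\rho,\qquad\nabla_t^\rho=\nabla_t-\rho .$$
It becomes a direct summand of a finite sum of modules $M_g$. Each $g$ is $\rho$ plus $r$ copies of $f$ or $f'$ in disjoint variables, so it is admissible. By Lemma 7, $W=\ker\nabla^\rho_\lambda$ is free of finite rank over $\mathbb C[t,t^{-1}]$, and $\bar\pi$ lifts to some $\pi\in W$. The module $W$ is stable under $\nabla_t^\rho$.

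Over $\widehat R=\mathbb C[\lambda][[t-1]]$, define
$$\hat\pi=\sum_{k\ge0}\frac{(1-t)^k}{k!}(\nabla_t^\rho)^k\pi,\qquad\hat v_l=\sum_{k\ge0}\frac{(1-t)^k}{k!}\nabla_t^kv_l .$$
Since $W$ and $N$ are finitely generated, $\hat\pi\in W\otimes\mathbb C[[t-1]]$ and $\hat v_l\in\widehat RN$. The series satisfy $\nabla_t^\rho\hat\pi=0$ and $\nabla_t\hat v_l=0$. A formal solution of a linear differential equation is determined by its initial value, so
$$\hat\pi=e^{(t-1)\rho}\ \hat v_1\wedge\dots\wedge\hat v_r .$$
Thus, after extension of scalars, $\hat\pi$ lies in $\bigwedge^r\mathcal N$, satisfies the Plücker relations, and has two nonzero components.

**Step 3: descent.** Write $\hat\pi$ in a basis of $W$, and expand these three conditions in powers of $\lambda$. The first two become polynomial equations over $\mathbb C(t)$ in finitely many coordinates. The third follows from the nonvanishing of two particular coefficients. This system has a solution in $\mathbb C((t-1))$. By the Nullstellensatz, it has a solution $\pi^*$ over a finite extension $\Bbbk$ of $\mathbb C(t)$.

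The vector $\pi^*$ represents a non-split $\Bbbk(\lambda)$-subspace $V^*$ of $\Bbbk\otimes_{\mathbb C(t)}\mathcal N$. We have $\nabla_\lambda\pi^*=t(\partial_\lambda\rho)\pi^*$, so differentiating $v\wedge\pi^*=0$ shows that $V^*$ is stable under $\nabla_\lambda$.

The quotient of $V^*$ by the sum of its intersections with the two summands is nonzero. It is a subquotient of both $\Bbbk\otimes\mathcal N_f$ and $\Bbbk\otimes\mathcal N_{f'}$. As $\lambda$-modules over $K$, these are direct sums of copies of $\mathcal N_f$ and of $\mathcal N_{f'}$ respectively. So the two modules share a composition factor. ∎

## Appendix D Proof of Corollary 4

Fix $i,j,C$. Let $p$ be the marginal density of $(X_i,X_j,X_C)$, let $q=p(x_i\mid x_C)\,p(x_j,x_C)$, and define
$$\Psi(\theta)=\int_{[0,1]^{|C|+2}}(p-q)^2 .$$
Because $\deg Q<d$, all marginal densities are positive and jointly real analytic in $(\theta,x)$. So $\Psi$ is real analytic, and it vanishes exactly when $X_i\perp X_j\mid X_C$. In particular $\Psi(0)=0$.

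By Theorem 1, at every zero of $\Psi$ at least one of the coefficients along the given path vanishes. Hence $\operatorname{dist}(\theta,\Psi^{-1}(0))\ge\epsilon$. The Łojasiewicz inequality states that, on a compact set, a real analytic function is bounded below in absolute value by a constant times a power of the distance to its zero set (Bierstone and Milman, 1988). It gives $\Psi(\theta)\ge c_1\epsilon^\gamma$.

Both $p$ and $q$ are at most some $c_2$ on the cube, uniformly over $\|\theta\|_\infty\le B$. Therefore
$$\Psi(\theta)\le4c_2\int(\sqrt p-\sqrt q)^2\le4c_2\,\mathrm{KL}(p\,\|\,q)=4c_2\,I(X_i;X_j\mid X_C).$$
There are finitely many triples $(i,j,C)$ and $\epsilon\le B$, so one pair $c,\gamma$ serves for all of them. ∎
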